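# Modeling Choice without the Softmax: A Linear Rank Barrier under Independent Offers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Low-Rank Halo MNL of Ko and Li is a self-attention head with its softmax removed. At rank $r$ it has only $O(rm)$ parameters for $m$ products. We show that when products are offered independently and sales are dispersed, low rank also removes almost all of its advantage over the multinomial logit (MNL). For *every* regular choice function, and hence every random utility model, its cross-entropy gain over the best MNL is $O(\delta\log(2+1/\delta))$. Here $\delta^2=(r+1)\eta$, and $\eta$ is the expected Herfindahl index of sales. If $\eta=O(1/m)$, a constant gain therefore requires rank $\Omega(m)$. The bound allows unbounded weights, covers networks of any depth whose utilities are read linearly from a layer of width $r$, and is tight for regular choice up to the logarithm.

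Restoring the softmax removes the barrier. If the offer probabilities are also bounded below, one attention layer, with rank and number of heads independent of $m$, approximates every random utility model to excess cross-entropy $\epsilon$. This yields an estimator, not claimed to be efficient, that uses $O(\epsilon^{-2}\log^3(1/\epsilon)\,m\log m)$ transactions. For uniformly random assortments and $m^{-1/2}\le\epsilon\le1/512$, we show that $\Omega(\epsilon^{-2}m\log m)$ are necessary.

## 1. Introduction

Picture a retailer with hundreds of products in a category, none of which dominates sales. Each week some are missing from the shelf, and the retailer must predict where their demand goes. The MNL spreads that demand over everything else, whereas customers may well move to one or two close substitutes. The Halo MNL can describe such behavior, at the price of $m^2$ parameters.

Ko and Li (2023) constrain its interaction matrix to be diagonal plus rank $r$. They identify the result with a self-attention head whose usual softmax has been dropped (their Proposition 3 and its footnote), and give an estimation guarantee for order $rm\log m$ transactions (their Theorem 1).

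That guarantee is nearly linear only if $r$ is small, which raises two questions. How much better than the MNL can a small-rank model be? And does the dropped softmax matter? We answer both for independent offers, the case analyzed in the proof of their Theorem 1.

1. *A Rank Barrier:* If sales are dispersed and adding a product never helps another option, no model of rank $o(m)$ beats the MNL by a constant (Theorem 1). This holds for every such ground truth. Any constant gain thus brings back order $m^2$ parameters.
2. *A Separation:* With the softmax restored and offer probabilities bounded below, $O(m)$ parameters approximate every rational choice function to any fixed accuracy (Theorem 2).
3. *The Limit of Estimation:* In that setting, the $m\log m$ sample size extends to all rational choice functions, with no rank assumption. For this class the factor $\log m$ cannot be removed (Theorem 3).

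**Table 1.** Size needed to beat the best MNL by a fixed $\gamma>0$. Assortments are uniformly random. The truth is any random utility model with Herfindahl index $O(1/m)$ that itself beats the best MNL by $2\gamma$.

| Model | Size |
|---|---|
| Low-Rank Halo MNL | $r=\Omega(m)$ |
| Any network with a linear read-out from width $r$ | $r=\Omega(m)$ |
| Mixture of $k$ MNLs | $k=\Omega(m/\log m)$ |
| $k$ heads of rank $r$, without softmax | $k(r+1)\log(ek)=\Omega(m)$ |
| $k$ heads of rank $r$, with softmax | $k,r=O(1)$ suffice |

## 2. Related Work

### 2.1 Relation to Compact Choice Models

The Halo MNL is due to Maragheh et al. (2018), and Seshadri et al. (2019) study a closely related low-rank model. DeepHalo (Zhang et al., 2025) stacks such layers, again without the softmax, and is universal when its size is unrestricted. Xiao and Jia (2026) prove universality and depth separation for circuits of MNL units.

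McFadden and Train (2000) showed that mixtures of MNLs approximate all random utility models. The closest lower bounds we know are those of Chierichetti et al. (2021). They show that approximating a *worst-case* random utility model on *all* assortments takes $\tilde\Theta(m^2)$ bits and $\tilde\Theta(m)$ mixture components. Our bound concerns every dispersed regular ground truth, average error, and merely beating the MNL. It cannot follow from counting bits, since the proof of Theorem 3 shows that $O(m\log m)$ bits suffice for rational choice in the setting of Table 1.

### 2.2 Relation to the Expressiveness of Attention

Yang et al. (2018) observed that a narrow last layer limits the rank of the matrix of log-probabilities. Theorem 1 gives a quantitative limit of this kind for choice. Likhosherstov et al. (2021) showed that softmax attention of logarithmic dimension realizes sparse patterns. Sanford et al. (2023) made the dimension independent of sequence length using the moment curve, and our Lemma 4 uses their construction.

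Our other tools are also borrowed. Lemma 2 adapts the semigroup argument of Ivanisvili et al. (2020), which Eskenazis (2023) extended to biased cubes. Sparsifying a choice model by sampling appears in Farias et al. (2010). Our estimator is the progressive mixture rule of Yang and Barron (1999) and Catoni (2004).

## 3. Choice Models as Bottlenecks

The options are $0,1,\dots,m$, with $m\ge2$. Option $0$ means no purchase. An assortment is a binary vector $a$ with $a_0=1$, which we also treat as a set. A choice function assigns to each $a$ a distribution $p(a)$ supported on $a$. Models without a no-purchase option are included by letting $0$ be chosen only when nothing else is offered.

We call $p$ **regular** if $p_i(a)\ge p_i(a')$ whenever $a\le a'$ and $a_i=1$. It is a **random utility model** (RUM), or *rational*, if the customer draws a random ranking of the options, independently of $a$, and takes the best one offered. Every RUM is regular.

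Throughout, **offers are independent**: the $a_j$ are independent, with $\mathbb P(a_j=1)=\rho_j\in(0,1]$ and $\rho_0=1$. A transaction is a pair $(a,Y)$ with $Y\sim p(a)$. As in Ko and Li's experiments, a model $q$ is scored by its cross-entropy
$$L(q)=-\mathbb E\log q_Y(a).$$
Logarithms are natural unless marked, and $c,C$ denote positive absolute constants.

**The baseline.** Let $f_i(a)$ be the probability of choosing $i$ after $i$ is added to $a$. Then $p_i=a_if_i$, and $f_i$ does not depend on $a_i$. Put
$$w_i=\mathbb Ef_i,\qquad \mu_i=\mathbb Ep_i=\rho_iw_i,\qquad L_0=-\sum_i\mu_i\log w_i .$$
If $q_i(a)\propto a_is_i(a)$ for nonnegative *scores* with $s_Y(a)>0$ almost surely, Jensen's inequality gives
$$L(q)\le-\mathbb E\log s_Y(a)+\log\mathbb E\sum_ia_is_i(a).\tag{1}$$
An MNL has constant scores. Taking $s_i=w_i$ shows that the infimum $L_{\rm MNL}$ of the loss over MNLs satisfies $L_{\rm MNL}\le L_0$.

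**Dispersion.** Write $\partial_jF(a)$ for the value of $F$ with $a_j$ set to $1$, minus its value with $a_j$ set to $0$. Adding product $j$ moves a fraction $d_j=\frac12\|\partial_jp\|_1$ of demand. Define
$$\eta=\sum_{j=1}^m\rho_j\,\mathbb E d_j^2 .$$
The entries of $\partial_jp$ sum to zero and its $j$th entry is $f_j$, so $d_j\ge f_j$. If $p$ is regular, all other entries are nonpositive. Then $d_j=f_j$, and
$$\eta=\mathbb E\sum_{j=1}^mp_j(a)^2$$
is the expected Herfindahl index of sales.

**The models.** A **$(k,r)$-bottleneck model** has the form
$$q_i(a)\ \propto\ a_i\sum_{h=1}^k\exp\big(\alpha_{ih}+\langle u_{ih},z_h(a)\rangle\big),\tag{2}$$
where $u_{ih}\in\mathbb R^r$ and each $z_h$ is an *arbitrary* map from assortments to $\mathbb R^r$. Three familiar families have this form.

1. **Low-Rank Halo MNL:** The model with $H=\mathrm{diag}(\alpha)+UV^\top$ is the case $k=1$, $z_1(a)=V^\top a$.
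2. **Deep Networks:** Any network whose utilities are affine in a layer of width $r$ is a $(1,r)$-bottleneck model. So is featureless DeepHalo, with $r$ the sum of the ranks of its layers.
3. **Mixtures:** A mixture of $k$ Low-Rank Halo MNLs of rank $r\ge0$ is a $(k,r+1)$-bottleneck model. The extra coordinate of $z_h$ carries the log-normalizer of component $h$.

## 4. One Architecture Through Two Lenses

### 4.1 Without the Softmax

**Theorem 1 (Rank Barrier).** *Let offers be independent, let $q$ be any $(k,r)$-bottleneck model, and put*
$$D=k(r+1)\log(ek),\qquad \delta=\sqrt{D\eta}.$$
*If $p$ is regular, then*
$$L_{\rm MNL}-L(q)\ \le\ L_0-L(q)\ \le\ C\delta\log(2+1/\delta).$$
*For an arbitrary choice function $p$, the same holds with $\log(2+m/\delta)$ in place of $\log(2+1/\delta)$.*

*Proof sketch.* The gain of $q$ is governed by the correlation between the fluctuations of $p(a)$ and the log-ratios $\log(q_i(a)/w_i)$. However the maps $z_h$ are computed, these log-ratios lie in a low-dimensional class of functions *of the product $i$*. We show that, tested against any such class, $p(a)$ fluctuates no more than an empirical distribution of $1/\eta$ samples. Regularity controls the largest log-ratios. The full proof is in Appendix A.1.

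For the Low-Rank Halo MNL, $D=r+1$. So if $p$ is regular, a gain of $\gamma\in(0,1/2]$ requires
$$r+1\ \ge\ \frac{c\,\gamma^2}{\eta\,\log^2(1/\gamma)},$$
which is $\Omega(m)$ for fixed $\gamma$ when $\eta=O(1/m)$. Mild irrationality changes little. If each product moves $O(1/m)$ of demand, in whatever directions, a constant gain still needs rank $\Omega(m/\log^2m)$.

The square root in Theorem 1 cannot be improved.

**Proposition 1 (Tightness).** *Let $\rho_j=1/2$ for all products and $1\le r\le m/2$. There are a regular $p$ with $\eta\le1/m$ and a Low-Rank Halo MNL $q$ of rank $r$ such that*
$$L_{\rm MNL}-L(q)\ \ge\ \frac1{32}\sqrt{\frac rm}-\frac1m .$$

*Proof sketch.* Split the products into $r$ blocks. Give each block a backup product that sells only when less than half of the block is offered. See Appendix A.2.

### 4.2 With the Softmax

Now restore the row-wise softmax. A **softmax attention model** with $k$ heads and rank $r$ is
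$$q_i(a)\ \propto\ a_i\sum_{h=1}^k\exp\Big(\alpha_{ih}-\beta\,\big[\mathrm{softmax}(U_hV^\top)\,a\big]_i\Big),\tag{3}$$
where $U_h,V\in\mathbb R^{(m+1)\times r}$ and $\beta\in\mathbb R$. It has $O(krm)$ parameters. Deleting the softmax from (3) gives a $(k,r)$-bottleneck model, and for $k=1$ gives exactly the Low-Rank Halo MNL.

**Example (Close Substitutes).** Let $m$ be even and $\rho_j=1/2$. Group the products into pairs $(j,j')$. A customer picks a uniformly random pair and ranks $j\succ j'\succ0$. This RUM has $\eta=3/(2m)$.

Use the scores $s_0=w_0$, $s_j=w_j$ and $s_{j'}=2w_{j'}(1-a_j)$. Their normalizer has mean one, and a quarter of customers buy their second choice, so (1) bounds the loss by $L_0-\frac14\log2$. By Lemma 4 below, *one softmax head of rank three* therefore has loss at most $L_0-0.17$. By Theorem 1, the same head without its softmax has loss at least $L_0-o(1)$ at every rank $o(m)$.

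With more heads, this extends to all rational behavior.

**Theorem 2 (Universality at Constant Size).** *Let offers be independent with all $\rho_j\ge\rho>0$, and let $\epsilon\in(0,1/2]$. For every RUM $p$ there is a model (3) with*
$$k\le C\epsilon^{-1}\log^2(1/\epsilon),\qquad r\le C\rho^{-1}\log(1/\epsilon),\qquad L(q)\le L(p)+\epsilon .$$

*Proof sketch.* Buyers of product $i$ have usually passed over only a few missing products. For each $i$ we sample some of these sets, and each head checks whether one sampled set is missing. See Appendix A.3.

The weights, unlike $k$ and $r$, may depend on $m$. Table 1 follows from Theorems 1 and 2.

## 5. Estimation Guarantees and Their Limits

By Theorem 1, the Low-Rank Halo MNL needs order $m^2$ parameters to improve on the MNL for dispersed rational customers. The statistical problem is much smaller than that.

**Theorem 3 (Sample Complexity of Rational Choice).** *Suppose $n$ independent transactions are observed.*

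*(a) For $\rho\in(0,1]$ and $\epsilon\in(0,1/2]$, there is an estimator $\hat q$, a weighted average of models (3) of the size given in Theorem 2, with the following property. For every RUM $p$ and all independent offers with $\rho_j\ge\rho$, we have $\mathbb EL(\hat q)\le L(p)+\epsilon$ whenever*
$$n\ \ge\ C\rho^{-1}\epsilon^{-2}\log^3(1/\epsilon)\,m\log m .$$

*(b) Let $\rho_j=1/2$ for all products and $m^{-1/2}\le\epsilon\le1/512$. If $n\le c\,\epsilon^{-2}m\log m$, then for every estimator $\hat q$ there is a RUM $p$ with $\mathbb EL(\hat q)>L(p)+\epsilon$.*

The proof is in Appendix A.4. Part (a) is a statistical guarantee. We make no claim about running time or gradient training.

## 6. Conclusion

Under independent offers and dispersed regular demand, the Low-Rank Halo MNL cannot be both small and substantially better than the MNL, and adding depth behind the same bottleneck does not help. With offer probabilities bounded below, restoring the softmax gives a model of linear size that approximates every RUM.

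Our results do not cover all the correlated offers that Ko and Li allow. If offers are independent within each store, Theorem 1 applies store by store, but a low-rank model may still gain on pooled data by recognizing the store from its assortment. Nor do we contradict their experiments, which involve at most twenty products. We leave open whether the logarithm in Theorem 1 is needed, and whether its square root improves for RUMs.

## A. Proofs

### A.1 Proof of Theorem 1

If $\eta=0$, then $Y=0$ almost surely and $L_0=0$, so the claim holds with the bound read as zero. Assume $\eta>0$. Options with $w_i=0$ are almost surely not chosen, so we restrict all vectors to $I=\{i:w_i>0\}$.

Fix $M\ge1$, and let $\mathrm{clip}$ denote projection onto $[-1,1]$. Let $\mathcal G$ consist of the vectors
$$g_i=\mathrm{clip}\Big(\frac1M\log\sum_{h=1}^ke^{\theta_{ih}}\Big),\qquad \theta_{ih}=\alpha_{ih}-\log w_i+\langle u_{ih},\zeta_h\rangle+\kappa_h,$$
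as each $(\zeta_h,\kappa_h)$ ranges over $\mathbb R^{r+1}$. Define the seminorm $\|x\|_{\mathcal G}=\sup_{g\in\mathcal G}|\langle x,g\rangle|$.

We use three standard results.

- *Pseudo-dimension* (Anthony and Bartlett, 1999, Chapter 11). A fixed nondecreasing transform of a $d$-dimensional affine space of functions has pseudo-dimension at most $d$.
- *Haussler (1995).* For any probability measure $\nu$ and $t\in(0,1]$, a $[0,1]$-valued class of pseudo-dimension $d$ has a $t$-cover in $L^1(\nu)$ of size at most $e(d+1)(2e/t)^d$. Such a cover is a $\sqrt t$-cover in $L^2(\nu)$.
- *Dudley's entropy bound.* Let $\varepsilon_j$ be independent uniform signs, let $i_j\in I$, and let $\nu$ put mass $b_j^2/\|b\|_2^2$ on $i_j$ for each $j$. If $N(t)$ is the $L^2(\nu)$ covering number of a class $\mathcal G\subseteq[-1,1]^I$, then
$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_j\varepsilon_jb_jg_{i_j}\Big|\le C\|b\|_2\Big(1+\int_0^1\sqrt{\log N(t)}\,dt\Big).$$

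**Lemma 1.** *For all $x_1,\dots,x_m\in\mathbb R^I$,*
$$\mathbb E\Big\|\sum_j\varepsilon_jx_j\Big\|_{\mathcal G}\le C\sqrt D\Big(\sum_j\|x_j\|_1^2\Big)^{1/2}.$$

*Proof.* The left side is convex in $(x_1,\dots,x_m)$. Its maximum over a product of $\ell_1$ balls is therefore attained when each $x_j$ is a multiple $b_je_{i_j}$ of a coordinate vector. This is the setting of Dudley's bound.

For each $h$, consider the functions $\varphi_h(i)=\min\{e,e^{\theta_{ih}/M}\}$. They take values in $[0,e]$ and form a class of pseudo-dimension at most $r+1$. Moreover,
$$g_i=\mathrm{clip}\big(\log\|(\varphi_1(i),\dots,\varphi_k(i))\|_M\big),$$
where $\|\cdot\|_M$ is the $\ell_M$ norm. Indeed, if some $\varphi_h(i)$ is truncated at $e$, both sides equal $1$. Otherwise they agree by definition.

The map $x\mapsto\mathrm{clip}(\log x)$ is $e$-Lipschitz, and $\|\cdot\|_M\le\|\cdot\|_1$. So covering each of the $k$ classes at scale $t/(ek)$ covers $\mathcal G$ at scale $t$. Haussler's bound gives
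$$\log N(t)\le Ck(r+1)\log(ek/t),$$
and the entropy integral is at most $C\sqrt D$. ∎

**Lemma 2.** *For every $\mathbb R^I$-valued function $F$ of the assortment,*
$$\mathbb E\|F-\mathbb EF\|_{\mathcal G}\le C\sqrt D\Big(\sum_{j=1}^m\rho_j\,\mathbb E\|\partial_jF\|_1^2\Big)^{1/2}.$$

*Proof.* For $t\in[0,1)$, form $a^t$ from $a$ by independently keeping each coordinate with probability $t$ and resampling it otherwise. Put
$$\xi_j=\frac{(a_j-\rho_j)-t(a_j^t-\rho_j)}{1-t^2}.$$
The pair $(a_j,a_j^t)$ is exchangeable, and $\mathbb E[a_j^t-\rho_j\mid a]=t(a_j-\rho_j)$. Hence
$$\mathbb E[\xi_j\mid a]=a_j-\rho_j,\qquad \mathbb E[\xi_j\mid a^t]=0,\qquad \mathbb E\xi_j^2=\frac{\rho_j(1-\rho_j)}{1-t^2}.$$
Since $\partial_jF(a^t)$ does not involve coordinate $j$, it is independent of $\xi_j$, both unconditionally and given $a$.

Now $\mathbb E[F(a^t)\mid a]$ is the multilinear extension of $F$ at the point with coordinates $\rho_j+t(a_j-\rho_j)$. Therefore
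$$\frac d{dt}\mathbb E[F(a^t)\mid a]=\sum_j(a_j-\rho_j)\,\mathbb E[\partial_jF(a^t)\mid a]=\mathbb E\Big[\sum_j\xi_j\,\partial_jF(a^t)\Bigm| a\Big].$$
Integrating in $t$ and applying Jensen's inequality,
$$\mathbb E\|F-\mathbb EF\|_{\mathcal G}\le\int_0^1\mathbb E\Big\|\sum_j\xi_j\,\partial_jF(a^t)\Big\|_{\mathcal G}\,dt .$$
Given $a^t$, the $\xi_j$ are independent and centered, so symmetrization inserts signs $\varepsilon_j$ at the cost of a factor of $2$. By Lemma 1 and Jensen's inequality, the integrand is then at most
$$C\sqrt D\Big(\sum_j\mathbb E\xi_j^2\;\mathbb E\|\partial_jF\|_1^2\Big)^{1/2}.$$
Finally, $\int_0^1(1-t^2)^{-1/2}dt=\pi/2$. ∎

**Lemma 3.** *Let $S=\sum_i\rho_i(\mathbb Ef_i^2)^{1/2}$. Then $1\le S\le m+1$, and $S\le2$ if $p$ is regular. For every choice function $q$,*
$$\mathbb E\sum_{i\in I}p_i\,(q_i/w_i)^{1/3}\le S^{2/3}.$$

*Proof.* The bounds $1\le S\le m+1$ follow from $w_i\le(\mathbb Ef_i^2)^{1/2}\le1$.

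If $p$ is regular, each $f_i$ is nonincreasing. Realize $a$ as the union of two independent assortments $a',a''$, each with offer probabilities $\rho_j'=1-\sqrt{1-\rho_j}\ge\rho_j/2$. Then $f_i(a)^2\le f_i(a')f_i(a'')$, so $(\mathbb Ef_i^2)^{1/2}\le\mathbb Ef_i(a')$. Hence
$$S\le2\sum_i\rho_i'\,\mathbb Ef_i(a')=2\sum_i\mathbb Ep_i(a')\le2.$$

For the last claim, Cauchy–Schwarz gives
$$\mathbb Ep_i^{3/2}=\rho_i\mathbb Ef_i^{3/2}\le\rho_iw_i^{1/2}(\mathbb Ef_i^2)^{1/2}.$$
By Hölder's inequality,
$$\mathbb E\sum_ip_i(q_i/w_i)^{1/3}\le\Big(\sum_i\mathbb Eq_i\Big)^{1/3}\Big(\sum_iw_i^{-1/2}\,\mathbb Ep_i^{3/2}\Big)^{2/3}\le S^{2/3}.\qquad∎$$

**Completing the proof.** Let $Z(a)$ be the normalizer in (2). For every $i\in I$, offered or not, set
$$\ell_i(a)=\log\frac{\sum_h\exp(\alpha_{ih}+\langle u_{ih},z_h(a)\rangle)}{w_iZ(a)},\qquad g_i(a)=\mathrm{clip}(\ell_i(a)/M).$$
Then $q_i=a_iw_ie^{\ell_i}$. Taking $\zeta_h=z_h(a)$ and $\kappa_h=-\log Z(a)$ shows that $g(a)\in\mathcal G$ for every $a$.

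Put $F_i(a)=p_i(a)-a_iw_i$, so that $\mathbb EF=0$. Since $\ell_i\le Mg_i+(\ell_i-M)_+$,
$$L_0-L(q)=\mathbb E\langle p,\ell\rangle\le M\,\mathbb E\langle F,g\rangle+\mathbb E\sum_ia_iw_iMg_i+\mathbb E\sum_ip_i(\ell_i-M)_+ .$$
We bound the three terms.

1. We have $\|\partial_jF\|_1\le2d_j+w_j$ and $w_j\le\mathbb Ed_j$, so $\mathbb E\|\partial_jF\|_1^2\le9\,\mathbb Ed_j^2$. By Lemma 2, the first term is at most $M\,\mathbb E\|F\|_{\mathcal G}\le CM\delta$.
2. We have $Mg_i\le e^{Mg_i}-1\le e^{\ell_i}+e^{-M}-1$. Since $\sum_ia_iw_ie^{\ell_i}\le1$ and $\mathbb E\sum_ia_iw_i=1$, the second term is at most $e^{-M}$.
3. Since $x_+\le3e^{x/3}$, Lemma 3 bounds the third term by $3S^{2/3}e^{-M/3}$.

Choose $M=3\log(2+S/\delta)$. The last two terms then total at most $4\delta$, so
$$L_0-L(q)\le C\delta\log(2+S/\delta).$$
The two upper bounds on $S$ in Lemma 3 give the two claims. ∎

### A.2 Proof of Proposition 1

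Let $b=\lfloor m/r\rfloor-1\ge1$ and $N=rb\ge m/3$. Form $r$ blocks, each with $b$ ordinary products and one backup. Leftover products are never chosen.

For a backup $i$, let $n_i$ count the offered ordinary products in its block, and put $z_i=(b-2n_i)/\sqrt b$. For ordinary $j$ and backup $i$, define
$$p_j=\frac{a_j}{2N},\qquad p_i=\frac{a_i(b/2-n_i)_+}{2N}=\frac{a_i\sqrt b\,(z_i)_+}{4N}.$$
Option $0$ receives the remaining probability.

The quantity $n_i+a_i(b/2-n_i)_+$ is nondecreasing in $a$ and at most $b$. So $p_0$ is nonincreasing and at least $1/2$. The other $f_i$ are also nonincreasing, so $p$ is regular.

Each $z_i$ is a normalized sum of independent signs. Thus $\mathbb E(z_i)_+^2=1/2$, $\mathbb E(z_i)_+\le1/2$ and $\mathbb Ee^{z_i}\le e^{1/2}$. In particular,
$$\eta=\frac1{8N}+\frac1{64N}\le\frac1m .$$

**The low-rank model.** Give each backup the score $w_ie^{z_i-1/2}$, and every other option the score $w_i$. This is a Low-Rank Halo MNL of rank $r$, up to a limit for the zero scores. Its normalizer has mean at most one, so by (1),
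$$L_0-L(q)\ge\sum_{\text{backups }i}\mathbb E\big[p_i(z_i-\tfrac12)\big]\ge\frac{r\sqrt b}{32N}=\frac1{32\sqrt b}\ge\frac1{32}\sqrt{\frac rm}.$$

**The best MNL.** Define $\tilde p_i=a_iw_i$ for $i\ge1$, and give the remainder to option $0$. This is a choice function because $\sum_{i\ge1}w_i=2(1-\mu_0)\le1$. It has the same shares $\mu$ as $p$.

The loss of an MNL depends on the ground truth only through $\mu$. It is therefore at least the conditional entropy of $\tilde p$:
$$L_{\rm MNL}\ge-\mathbb E\sum_i\tilde p_i\log\tilde p_i=L_0-\mathbb E\Big[\tilde p_0\log\frac{\tilde p_0}{\mu_0}\Big]\ge L_0-\frac{\mathrm{Var}(\tilde p_0)}{\mu_0}.$$
Ordinary products have $w_j=1/(2N)$ and backups have $w_i\le\sqrt b/(8N)$. Hence
$$\frac{\mathrm{Var}(\tilde p_0)}{\mu_0}\le\frac12\sum_{i\ge1}w_i^2\le\frac{17}{128N}<\frac1m.$$
The strict inequality leaves room to replace zero scores by small positive ones. ∎

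### A.3 Proof of Theorem 2

Call $s$ a family of **$(k,T)$-list scores** if
$$s_i(a)=\sum_{h=1}^kc_{ih}\,\mathbf 1[R_{ih}\cap a=\emptyset],$$
where $c_{ih}\ge0$ and each $R_{ih}$ is a set of at most $T$ products.

**Lemma 4.** *For $T\ge1$, any $(k,T)$-list scores are a pointwise limit of the scores in (3) with $k$ heads and rank $2T+1$.*

*Proof.* Let row $j$ of $V$ be $(1,j,\dots,j^{2T})$. For a nonempty $R=R_{ih}$, let row $i$ of $U_h$ hold the coefficients of the polynomial $x\mapsto-\lambda\prod_{l\in R}(x-l)^2$. As $\lambda\to\infty$, row $i$ of the softmax tends to the uniform distribution on $R$.

With $\alpha_{ih}=\log c_{ih}$, the corresponding term tends to $c_{ih}e^{-\beta|R\cap a|/|R|}$. Now let $\beta\to\infty$. If $R_{ih}$ is empty, attend to $\{0\}$ instead and take $\alpha_{ih}=\log c_{ih}+\beta$. Zero coefficients are obtained by a further limit. ∎

It remains to construct good list scores.

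**Step 1: Levels.** Let $R$ be the set of products the customer ranks above the chosen option $Y$. For a set $A$ of products, put
$$\tau(A)=\prod_{j\in A}(1-\rho_j),\qquad \chi_A(a)=\frac{\mathbf 1[A\cap a=\emptyset]}{\tau(A)}\quad\text{if }\tau(A)>0.$$
Then $\mathbb E\chi_A=1$, and $\tau(R)>0$ almost surely. Given the ranking, the event $\tau(R)\le x$ forces the shortest prefix $A$ with $\tau(A)\le x$ to be entirely missing. Therefore
$$\mathbb P(\tau(R)\le x)\le x.\tag{4}$$

Let $\Lambda$ be the least positive integer with $(\Lambda+1)2^{-\Lambda}\le\epsilon/8$, and set
$$N=\lceil16\Lambda/\epsilon\rceil,\qquad T=\lceil\Lambda/\rho\rceil,\qquad J=\min\{\Lambda,\lfloor\log_2(1/\tau(R))\rfloor\}.$$
By (4), $\mathbb P(J=l)\le2^{-l}$. If $J=l<\Lambda$, then $\chi_R\le2^{l+1}$. In that case also $e^{-\rho|R|}\ge\tau(R)>2^{-\Lambda}$, so $|R|\le T$.

The event $\{Y=i,R=A\}$ requires that the ranking place exactly $A$ above $i$, that $i$ be offered, and that $A$ be missing. Hence, almost surely,
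$$\mathbb P(Y=i,R=A\mid a)=\mathbb P(Y=i,R=A)\,\frac{a_i\chi_A(a)}{\rho_i}.$$
Let $\mu_{il}=\mathbb P(Y=i,J=l)$, and ignore pairs with $\mu_{il}=0$. Let $\nu_{il}$ be the law of $R$ given $Y=i$ and $J=l$, and put $g_{il}=\mathbb E_{A\sim\nu_{il}}\chi_A$. Summing over $A$ gives
$$f_i=\sum_l\frac{\mu_{il}}{\rho_i}\,g_{il}.$$

**Step 2: Sampling.** For each $i$ and $l<\Lambda$, draw $A_1,\dots,A_N$ independently from $\nu_{il}$. Set
$$\hat g_{il}=\frac{2^{l+1}+\sum_{t=1}^N\chi_{A_t}}{N+1},\qquad \hat g_{i\Lambda}=1,\qquad s_i=\sum_l\frac{\mu_{il}}{\rho_i}\,\hat g_{il}.$$
These are $(k,T)$-list scores with $k=N\Lambda+1$, and $s_Y>0$ almost surely. Neither $g_{il}$ nor $\hat g_{il}$ depends on $a_i$. So, for every draw,
$$\mathbb E\sum_ia_is_i=\sum_{i,l}\mu_{il}\,\mathbb E\hat g_{il}\le1+\sum_{l<\Lambda}2^{-l}\,\frac{2^{l+1}}N\le1+\frac\epsilon8.\tag{5}$$

**Step 3: The error.** By the log-sum inequality,
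$$\mathbb E\log\frac{f_Y}{s_Y}\le\sum_{i,l}\mu_{il}\,\mathbb E_a\Big[g_{il}\log\frac{g_{il}}{\hat g_{il}}\Big].$$

For $l<\Lambda$ we argue as for Laplace's add-one rule. Fix $a$, draw one more set $A_0$ from $\nu_{il}$, and write $X_t=\chi_{A_t}(a)\in[0,2^{l+1}]$. Averaging over the sampled sets, with $0/0=0$,
$$\mathbb E\frac{g_{il}(a)}{\hat g_{il}(a)}=\mathbb E\frac{(N+1)X_0}{2^{l+1}+X_1+\dots+X_N}\le\mathbb E\frac{(N+1)X_0}{X_0+X_1+\dots+X_N}\le1,$$
where the last step uses exchangeability. By Jensen's inequality, each term with $l<\Lambda$ has nonpositive mean over the draw. Fix a draw for which these terms have a nonpositive sum.

For $l=\Lambda$, use the convexity of $x\log x$ and the identity $\mathbb E_a[\chi_A\log\chi_A]=\log(1/\tau(A))$. By (4), these terms total at most
$$\mathbb E\big[\log(1/\tau(R))\,;\ \tau(R)\le2^{-\Lambda}\big]\le2^{-\Lambda}\Lambda\log2+\int_{\Lambda\log2}^\infty e^{-x}\,dx\le\frac\epsilon8 .$$
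Thus
$$\mathbb E\log(f_Y/s_Y)\le\epsilon/8.\tag{6}$$

Since $L(p)=-\mathbb E\log f_Y$, inequalities (1), (5) and (6) show that the list scores have loss at most $L(p)+\epsilon/4$. There are finitely many assortments, so the losses of the approximations in Lemma 4 converge to this loss. Finally, $\Lambda=O(\log(1/\epsilon))$ gives the stated bounds on $k$ and on $r=2T+1$. ∎

### A.4 Proof of Theorem 3

**Part (a).** Take the list scores from Appendix A.3. By (5), every coefficient satisfies $\rho_ic_{ih}\tau(R_{ih})\le2$, so $c_{ih}\le2^{\Lambda+1}/\rho$.

Pad each score with empty sets to exactly $k$ terms, at least one of which has an empty set. Round every coefficient up to a positive multiple of $\epsilon/(8k(m+1))$. This preserves (6), raises the bound in (5) by at most $\epsilon/8$, and makes all scores positive. The excess loss is now at most $3\epsilon/8$.

Each of the $k(m+1)$ terms has at most $(m+1)^T$ possible sets and at most $C2^\Lambda km/(\rho\epsilon)$ possible coefficients. Using Lemma 4, replace each such rounded model by a model (3) whose probabilities are within a factor $e^{\epsilon/8}$ on every assortment. We obtain a finite class $\mathcal Q$, depending only on $m,\rho,\epsilon$, with
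$$\min_{q\in\mathcal Q}L(q)\le L(p)+\frac\epsilon2,\qquad \log|\mathcal Q|\le CkTm\log m .$$

Put the uniform prior on $\mathcal Q$. Let $q^{(t)}$ be the posterior mean after $t$ transactions, and let $\hat q$ be the average of $q^{(0)},\dots,q^{(n)}$. Introduce an extra independent transaction for the analysis. The sequential predictive probabilities multiply to the marginal likelihood, so convexity gives
$$(n+1)\,\mathbb EL(\hat q)\le-\mathbb E\log\Big(\frac1{|\mathcal Q|}\sum_{q\in\mathcal Q}\prod_{t=1}^{n+1}q_{Y^{(t)}}(a^{(t)})\Big)\le(n+1)\min_{q\in\mathcal Q}L(q)+\log|\mathcal Q|.$$
Hence $n\ge2\log|\mathcal Q|/\epsilon$ suffices. The claim follows because $kT\le C\rho^{-1}\epsilon^{-1}\log^3(1/\epsilon)$.

**Part (b).** Let
$$K=\lfloor1/(512\epsilon)\rfloor,\qquad B=\lfloor m/(2K)\rfloor,\qquad N=KB.$$
The range of $\epsilon$ ensures that $K\ge1/(1024\epsilon)$, $B\ge\max\{16,\sqrt m\}$ and $m/4\le N\le m/2$.

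Use $N$ primary products, split into $K$ blocks of size $B$, and $N$ backup products. For each backup $i$ and block $l$, independently draw a uniform element $\theta_{il}$ of that block. A customer picks $(i,l)$ uniformly and ranks $\theta_{il}\succ i\succ0$. This defines a RUM $p^\theta$.

*Information per transaction.* For a fixed assortment $a$ and option $y$, the quantity $NKp^\theta_y(a)$ is a sum of independent indicators. Writing $\bar p=\mathbb E_\theta p^\theta$, we get $\mathrm{Var}_\theta(p^\theta_y)\le\bar p_y/(NK)$. At most $2N+1$ options are ever chosen. Bounding KL divergence by $\chi^2$ divergence,
$$I(\theta;(a,Y))\le\mathbb E_a\sum_{y:\,\bar p_y>0}\frac{\mathrm{Var}_\theta(p_y^\theta)}{\bar p_y}\le\frac3K .$$
So the $n$ transactions carry information at most $3n/K$ about $\theta$.

The $NK$ coordinates of $\theta$ are independent, so their individual mutual informations with the data also sum to at most $3n/K$. By Fano's inequality, every decoder errs on an expected fraction of coordinates at least
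$$1-\frac{3n/(NK^2)+\log2}{\log B}.$$
This is at least $1/2$ if $n\le NK^2(\log B)/12$, which holds when the constant $c$ in the theorem is small enough.

*From prediction to decoding.* For a backup $i$,
$$p_i^\theta(a)=\frac{a_i}{NK}\sum_l(1-a_{\theta_{il}})\le\frac1N .$$
Put $\tilde q_i=\min\{\hat q_i,1/N\}$. Since KL divergence dominates squared Hellinger distance,
$$L(\hat q)-L(p^\theta)\ge\sum_{\text{backups }i}\mathbb E_a\Big(\sqrt{p_i^\theta}-\sqrt{\tilde q_i}\Big)^2\ge\frac N4\sum_{\text{backups }i}\mathbb E_a(p_i^\theta-\tilde q_i)^2 .$$

The functions $1-2a_j$, for primary $j$, are orthonormal. The coefficient of $p_i^\theta$ on $1-2a_j$ is $1/(4NK)$ if $j$ is one of the $\theta_{il}$, and zero otherwise. Decode $\theta_{il}$ as the element of block $l$ on which $\tilde q_i$ has the largest coefficient.

Each decoding error forces a total squared coefficient error of at least $\frac12(4NK)^{-2}$ in that block. By Bessel's inequality,
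$$L(\hat q)-L(p^\theta)\ge\frac{\text{fraction of decoding errors}}{128K}.$$
Averaging over $\theta$ and the data, the excess loss is at least $1/(256K)\ge2\epsilon$. Hence some $\theta$ has expected excess loss greater than $\epsilon$. ∎
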